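# A Short Convergence Proof for Alternating Optimization in MIMO Wiretap Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the two-stage alternating optimization algorithm of Nguyen, Vu, Juntti and Tran, which maximizes the secrecy rate of a Gaussian MIMO wiretap channel under a total power constraint. We give a short, self-contained proof that it reaches the global optimum. As in the original analysis, the subproblems are solved exactly and the inner stage is run to a limit point. Each stage is controlled by one inequality for the log-determinant divergence. No rank condition on the channels is needed: if an inner stage ends at a singular noise covariance, the next one may start from any feasible positive definite one. We show that every limit point of either stage is a saddle point, and that the transmit covariance converges to the unique optimum whenever the secrecy capacity is positive.**

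## I. Introduction

The secrecy capacity of a Gaussian multiple-input multiple-output (MIMO) wiretap channel is the maximum of a generally nonconcave function of the transmit covariance. It is also the value of a convex-concave minimax program [1], [2], which can be solved by a Newton method [3]. Nguyen, Vu, Juntti and Tran [4] introduced a cheaper algorithm based on alternating optimization (AO). Their main result is that it attains the global optimum under a total power constraint.

The proof in [4] first shows that the objective is monotone in each of two nested stages. For the inner stage, it then uses eigenvalue estimates to keep the noise covariance nonsingular, treats rank-deficient channels by a regularization outlined in a footnote, and refers to [5] for the saddle point property. For the outer stage, the proof of that property is omitted. Optimality for the original problem is inferred from the minimax reformulation. A later single-loop variant is also analyzed through monotonicity [6]. That work shows, under additional per-antenna constraints, that a saddle point need not supply an optimal covariance, so the last inference needs an argument.

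Our aim is a proof that is both simpler and complete. The idea is to keep the remainder in the tangent bound used in [4], [5]. This gives one inequality for the inner stage, and three substitutions in it yield monotonicity and the saddle point property. The eigenvalue estimates, the regularization and the appeal to [5] all become unnecessary. The outer stage needs one comparison along a line segment. A short final lemma identifies the limit with the optimum, so we assume neither the minimax reformulation nor the existence of a saddle point. Like [4], we analyze the algorithm with exact steps and inner stages run to a limit.

The techniques have known sources. Telescoping a divergence goes back to Arimoto [7] and is standard for Bregman methods [8]; see [9] for a recent use in wiretap optimization. The segment comparison is familiar from proximal gradient methods [10], and the Bregman view of successive linearization is developed in [11]. The final lemma adapts the channel enhancement of Liu and Shamai [12]. Uniqueness of the optimum appears in [13], which also uses a form of identity (18). Our contribution is the resulting proof for the algorithm of [4].

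*Notation:* $(\cdot)^H$, $|\cdot|$, $\mathrm{Tr}(\cdot)$ and $\|\cdot\|$ stand for conjugate transpose, determinant, trace and Frobenius norm. The symbols $\succeq$ and $\succ$ refer to the semidefinite order. Logarithms are natural.

## II. Background

### A. Wiretap MIMO Channel Model

Let $\mathbf H\in\mathbb C^{n_{\rm R}\times n_{\rm T}}$ and $\mathbf G\in\mathbb C^{n_{\rm E}\times n_{\rm T}}$ be the channels to the receiver and the eavesdropper, both with white Gaussian noise of unit variance. For a power budget $P>0$, put $\mathcal S=\{\mathbf S\succeq\mathbf 0:\mathrm{Tr}(\mathbf S)\le P\}$. The problem is to find

$$C^\star=\max_{\mathbf S\in\mathcal S}C(\mathbf S),\qquad C(\mathbf S)\triangleq\log\frac{|\mathbf I+\mathbf H\mathbf S\mathbf H^H|}{|\mathbf I+\mathbf G\mathbf S\mathbf G^H|}.\tag{1}$$

### B. Minimax Reformulation and Existing Algorithm

Let $\bar{\mathbf H}=[\mathbf H^T,\mathbf G^T]^T$ and $\mathbf X(\mathbf S)=\bar{\mathbf H}\mathbf S\bar{\mathbf H}^H$. Let $\mathcal K$ be the compact convex set of positive semidefinite matrices of order $n_{\rm R}+n_{\rm E}$ with diagonal blocks $\mathbf I_{n_{\rm R}}$ and $\mathbf I_{n_{\rm E}}$. Denote its positive definite part by $\mathcal K_+$. For $\mathbf K\in\mathcal K_+$, the minimax objective is

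$$f(\mathbf K,\mathbf S)=\log|\mathbf K+\mathbf X(\mathbf S)|-\log|\mathbf K|-\log|\mathbf I+\mathbf G\mathbf S\mathbf G^H|.\tag{2}$$

Linearizing the last term at $\mathbf S_t$, with $\mathbf Q_t=\mathbf G^H(\mathbf I+\mathbf G\mathbf S_t\mathbf G^H)^{-1}\mathbf G$, gives

$$f_t(\mathbf K,\mathbf S)=\log|\mathbf K+\mathbf X(\mathbf S)|-\log|\mathbf K|-\mathrm{Tr}\big(\mathbf Q_t(\mathbf S-\mathbf S_t)\big)-\log|\mathbf I+\mathbf G\mathbf S_t\mathbf G^H|.\tag{3}$$

At a singular $\mathbf K\in\mathcal K$, we define $f$ and $f_t$ as their lower limits, possibly $+\infty$, over $\mathbf K'\to\mathbf K$ with $\mathbf K'\in\mathcal K_+$. Both functions are then lower semicontinuous in $\mathbf K$, and any constant lower bound on $\mathcal K_+$ holds on $\mathcal K$. In particular, $(\mathbf K^\star,\mathbf S^\star)$ is a saddle point of $f$ with value $v$ as soon as

$$f(\mathbf K^\star,\mathbf S)\le v\le f(\mathbf K,\mathbf S^\star)\quad\text{for all }\mathbf S\in\mathcal S,\ \mathbf K\in\mathcal K_+.\tag{4}$$

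The same criterion applies to $f_t$.

**Algorithm 1** ([4, Algorithm 2] with exact steps). Set $\mathbf S_0=\mathbf 0$ and $\boldsymbol\Omega_0=\mathbf I$. For $t=0,1,\ldots$:

1. Set $\mathbf K_0=\boldsymbol\Omega_t$. If this matrix is singular, take any $\mathbf K_0\in\mathcal K_+$ instead.
2. For $n=0,1,\ldots$, compute
$$\mathbf W_n\in\arg\max_{\mathbf W\in\mathcal S}f_t(\mathbf K_n,\mathbf W),\qquad \mathbf T_n=(\mathbf K_n+\mathbf X(\mathbf W_n))^{-1},\tag{5}$$
$$\mathbf K_{n+1}=\arg\min_{\mathbf K\in\mathcal K_+}\ \mathrm{Tr}(\mathbf T_n\mathbf K)-\log|\mathbf K|.\tag{6}$$
3. Let $(\boldsymbol\Omega_{t+1},\mathbf S_{t+1})$ be any limit point of $\{(\mathbf K_n,\mathbf W_n)\}_n$.

The minimum in (6) is attained because the objective tends to $+\infty$ at singular matrices. Limit points exist by compactness. We will not need the explicit solutions of (5) and (6) derived in [4].

*Remark 1.* The restart in Step 1 only covers a case in which the iteration of [4] is undefined. It never occurs if $\bar{\mathbf H}\bar{\mathbf H}^H\succ\mathbf 0$. Indeed, $f_t(\mathbf K,\frac{P}{n_{\rm T}}\mathbf I)=+\infty$ for singular $\mathbf K$ in that case, whereas Step 3 returns a saddle point of finite value (Lemma 1).

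For general channels, singular matrices must be allowed. For example, take $\mathbf H=\mathbf G=1$ and let $k$ be the off-diagonal entry of $\mathbf K\in\mathcal K_+$. Then $f_0(\mathbf K,w)=\log(1+\alpha w)-w$ with $\alpha=1+|1-k|^2/(1-|k|^2)$. The maximum over $w$ is positive and tends to zero as real $k\uparrow1$, so no saddle point has $\mathbf K\succ\mathbf 0$.

## III. Convergence Analysis

**Theorem 1.** *For all $\mathbf H$, $\mathbf G$ and $P>0$, Algorithm 1 has the following properties.*

*(a) For each $t$, the sequence $\{f_t(\mathbf K_n,\mathbf W_n)\}_n$ is nonincreasing and convergent. Every limit point of $\{(\mathbf K_n,\mathbf W_n)\}_n$ is a saddle point of $f_t$.*

*(b) The sequence $\{f(\boldsymbol\Omega_t,\mathbf S_t)\}_t$ is nondecreasing and convergent. Every limit point of $\{(\boldsymbol\Omega_t,\mathbf S_t)\}_t$ is a saddle point of $f$.*

*(c) Both $f(\boldsymbol\Omega_t,\mathbf S_t)$ and $C(\mathbf S_t)$ tend to $C^\star$, so every limit point of $\{\mathbf S_t\}$ solves (1). If $C^\star>0$, the solution is unique and $\mathbf S_t$ converges to it.*

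Parts (a) and (b) contain Lemmas 3 and 4 of [4], and part (c) is the global optimality guarantee.

### A. Elementary Facts

If $\mathbf U\succeq\mathbf V\succeq\mathbf 0$ and $\boldsymbol\Delta$ is Hermitian, then

$$\mathrm{Tr}\big((\mathbf U\boldsymbol\Delta)^2\big)-\mathrm{Tr}\big((\mathbf V\boldsymbol\Delta)^2\big)=\mathrm{Tr}\big((\mathbf U-\mathbf V)\boldsymbol\Delta(\mathbf U+\mathbf V)\boldsymbol\Delta\big)\ge0.\tag{7}$$

The inequality is strict if $\mathbf U\succ\mathbf V$ and $\boldsymbol\Delta\ne\mathbf 0$.

For $\mathbf R_0,\mathbf R_1\succ\mathbf 0$, put $\boldsymbol\Delta=\mathbf R_1-\mathbf R_0$. The log-determinant divergence is the Taylor remainder

$$D(\mathbf R_1,\mathbf R_0)\triangleq\mathrm{Tr}(\mathbf R_0^{-1}\boldsymbol\Delta)-\log\frac{|\mathbf R_1|}{|\mathbf R_0|}=\int_0^1(1-s)\,\mathrm{Tr}\Big(\big((\mathbf R_0+s\boldsymbol\Delta)^{-1}\boldsymbol\Delta\big)^2\Big)\,ds\ \ge 0.$$

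Applying (7) to the integrand gives

$$D(\mathbf R_1+\mathbf X,\mathbf R_0+\mathbf X)\le D(\mathbf R_1,\mathbf R_0)\quad\text{if }\mathbf X\succeq\mathbf 0,\tag{8}$$

$$D(\mathbf R_1,\mathbf R_0)\ge\|\boldsymbol\Delta\|^2/(2\beta^2)\quad\text{if }\mathbf R_0,\mathbf R_1\preceq\beta\mathbf I,\tag{9}$$

$$D(\mathbf R_1,\mathbf R_0)\le\|\boldsymbol\Delta\|^2/2\quad\text{if }\mathbf R_0,\mathbf R_1\succeq\mathbf I.\tag{10}$$

We also use two known properties of $f$ [2]:

$$f(\mathbf K,\mathbf S)\ge C(\mathbf S),\qquad f(\mathbf K,\cdot)\text{ is concave}.\tag{11}$$

Both follow from block inversion when $\mathbf K\in\mathcal K_+$. The first holds because $\log|\mathbf K+\mathbf X(\mathbf S)|-\log|\mathbf K|=\log|\mathbf I+\bar{\mathbf H}^H\mathbf K^{-1}\bar{\mathbf H}\mathbf S|$ and $\bar{\mathbf H}^H\mathbf K^{-1}\bar{\mathbf H}\succeq\mathbf H^H\mathbf H$. For the second, the second derivative in direction $\boldsymbol\Delta$ is the negative of (7), with
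$$\mathbf U=\bar{\mathbf H}^H(\mathbf K+\mathbf X(\mathbf S))^{-1}\bar{\mathbf H}\ \succeq\ \mathbf V=\mathbf G^H(\mathbf I+\mathbf G\mathbf S\mathbf G^H)^{-1}\mathbf G.$$
Lower limits preserve both properties, so (11) holds on all of $\mathcal K$.

### B. The Inner and Outer Stages

**Lemma 1.** *Theorem 1(a) holds for any $\mathbf S_t\in\mathcal S$ and any $\mathbf K_0\in\mathcal K_+$.*

The outer stage rests on the identity

$$f_t(\mathbf K,\mathbf S)=f(\mathbf K,\mathbf S)-E_t(\mathbf S),\qquad E_t(\mathbf S)\triangleq D(\mathbf I+\mathbf G\mathbf S\mathbf G^H,\ \mathbf I+\mathbf G\mathbf S_t\mathbf G^H).\tag{12}$$

**Lemma 2.** *Let $(\boldsymbol\Omega_0,\mathbf S_0)=(\mathbf I,\mathbf 0)$, and let $(\boldsymbol\Omega_{t+1},\mathbf S_{t+1})$ be any saddle point of $f_t$ for each $t$. Then $b_t\triangleq f(\boldsymbol\Omega_t,\mathbf S_t)$ satisfies $b_{t+1}-b_t\ge E_t(\mathbf S_{t+1})$ and converges to some $b$. Every limit point of $\{(\boldsymbol\Omega_t,\mathbf S_t)\}_t$ is a saddle point of $f$ with value $b$.*

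These lemmas are proved in Appendices A and B.

### C. Global Optimality

It remains to connect saddle points with (1). The next lemma is proved in Appendix C.

**Lemma 3.** *Let $\mathbf S^\circ$ solve (1). Then $\inf_{\mathbf K\in\mathcal K_+}f(\mathbf K,\mathbf S)\le C^\star$ for all $\mathbf S\in\mathcal S$. The inequality is strict if $C^\star>0$ and $\mathbf S\ne\mathbf S^\circ$.*

*Proof of Theorem 1:* Lemmas 1 and 2 give (a) and (b). Let $(\boldsymbol\Omega^\star,\mathbf S^\star)$ be a limit point of the outer stage, and let $\mathbf S^\circ$ be any solution of (1). By (11) and Lemmas 2 and 3,

$$C^\star\le f(\boldsymbol\Omega^\star,\mathbf S^\circ)\le b\le\inf_{\mathbf K\in\mathcal K_+}f(\mathbf K,\mathbf S^\star)\le C^\star.$$

Hence $b=C^\star$. If $C^\star>0$, the strict inequality in Lemma 3 forces $\mathbf S^\star=\mathbf S^\circ$. The solution is therefore unique, and $\mathbf S_t\to\mathbf S^\circ$ by compactness.

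If $C^\star=0$, then $b_0=b=0$, so Lemma 2 gives $E_t(\mathbf S_{t+1})=0$ for all $t$. By (9) and $\mathbf S_0=\mathbf 0$, we have $\mathbf G\mathbf S_t\mathbf G^H=\mathbf 0$ for all $t$. Thus $C(\mathbf S_t)\ge0=C^\star$, and every iterate is optimal. ■

## IV. Conclusion

We have shown that the AO algorithm of [4], with exact steps and a restart after any singular inner limit, attains the secrecy capacity of every Gaussian MIMO wiretap channel under a total power constraint. The proof uses one inequality for each stage and one enhanced channel. The effect of finite stopping tolerances is not analyzed here.

## Appendix A: Proof of Lemma 1

*Proof:* Write $a_n=f_t(\mathbf K_n,\mathbf W_n)$ and $\mathbf X_n=\mathbf X(\mathbf W_n)$. Take $\mathbf K\in\mathcal K_+$ and $\mathbf W\in\mathcal S$, and put $\mathbf X=\mathbf X(\mathbf W)$. By the definition of $D$,

$$\begin{aligned}f_t(\mathbf K,\mathbf W)-a_n={}&\big[\mathrm{Tr}(\mathbf T_n(\mathbf K-\mathbf K_n))-\log|\mathbf K|+\log|\mathbf K_n|\big]\\&+\big[\mathrm{Tr}(\mathbf T_n(\mathbf X-\mathbf X_n))-\mathrm{Tr}(\mathbf Q_t(\mathbf W-\mathbf W_n))\big]\\&-D(\mathbf K+\mathbf X,\mathbf K_n+\mathbf X_n).\end{aligned}$$

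The second bracket is nonpositive by first-order optimality in (5). Stationarity in (6) says that $\mathbf T_n$ and $\mathbf K_{n+1}^{-1}$ have the same off-diagonal blocks. Since $\mathbf K-\mathbf K_n$ has zero diagonal blocks, we may replace $\mathbf T_n$ by $\mathbf K_{n+1}^{-1}$ in the first bracket. This gives

$$f_t(\mathbf K,\mathbf W)\le a_n+D(\mathbf K,\mathbf K_{n+1})-D(\mathbf K_n,\mathbf K_{n+1})-D(\mathbf K+\mathbf X,\mathbf K_n+\mathbf X_n),\tag{13}$$

with equality when $\mathbf W=\mathbf W_n$. We make three substitutions in (13).

*1) Take $(\mathbf K,\mathbf W)=(\mathbf K_{n+1},\mathbf W_{n+1})$.* Then

$$a_{n+1}\le a_n-D(\mathbf K_n,\mathbf K_{n+1}).\tag{14}$$

Since $a_n\ge f_t(\mathbf K_n,\mathbf S_t)\ge C(\mathbf S_t)$, the sequence decreases to a finite limit $a$.

*2) Take $\mathbf W=\mathbf W_n$.* The equality case of (13), together with (14) and (8), gives

$$f_t(\mathbf K,\mathbf W_n)\ge a+D(\mathbf K,\mathbf K_{n+1})-D(\mathbf K,\mathbf K_n).$$

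Average over $n=0,\ldots,N-1$. The divergences telescope, and $f_t(\mathbf K,\cdot)$ is concave, so

$$f_t\Big(\mathbf K,\frac1N\sum_{n<N}\mathbf W_n\Big)\ge a-\frac{D(\mathbf K,\mathbf K_0)}{N}.$$

Fix a limit point $\bar{\mathbf W}$ of these averages. Then

$$f_t(\mathbf K,\bar{\mathbf W})\ge a\quad\text{for all }\mathbf K\in\mathcal K_+.\tag{15}$$

*3) Take $(\mathbf K,\mathbf W)=(\mathbf K_n,\bar{\mathbf W})$.* By (15),

$$D(\mathbf K_n+\mathbf X(\bar{\mathbf W}),\mathbf K_n+\mathbf X_n)\le a_n-a\to0.$$

Both arguments of $D$ are bounded, so (9) gives $\mathbf X_n\to\mathbf X(\bar{\mathbf W})$.

Now let $(\mathbf K^\star,\mathbf W^\star)$ be any limit point of the iterates. Then $\mathbf X(\mathbf W^\star)=\mathbf X(\bar{\mathbf W})$. The function $f_t$ depends on $\mathbf W$ only through $\mathbf X(\mathbf W)$, of which $\mathbf G\mathbf W\mathbf G^H$ is a block. Hence (15) holds for $\mathbf W^\star$. Also, $f_t(\mathbf K_n,\mathbf W)\le a_n$ implies $f_t(\mathbf K^\star,\mathbf W)\le a$ by lower semicontinuity. These are the two inequalities in (4). ■

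## Appendix B: Proof of Lemma 2

*Proof:* Since $f-f_t$ does not depend on $\mathbf K$, and $f(\cdot,\mathbf 0)=0$, we have for all $t\ge0$

$$b_t=\min_{\mathbf K\in\mathcal K}f(\mathbf K,\mathbf S_t).\tag{16}$$

In particular, $b_t\le\max_{\mathbf S\in\mathcal S}f(\mathbf I,\mathbf S)<\infty$.

For $\mathbf S\in\mathcal S$ and $\theta\in[0,1]$, put $\mathbf S^\theta=(1-\theta)\mathbf S_t+\theta\mathbf S$. By (10) and compactness, $E_t(\mathbf S^\theta)\le c\theta^2$ with $c$ independent of $t$ and $\mathbf S$. Since $\mathbf S_{t+1}$ maximizes $f_t(\boldsymbol\Omega_{t+1},\cdot)$, the function $f(\boldsymbol\Omega_{t+1},\cdot)$ is finite, and (12), (11) and (16) give

$$b_{t+1}-E_t(\mathbf S_{t+1})\ \ge\ f_t(\boldsymbol\Omega_{t+1},\mathbf S^\theta)\ \ge\ (1-\theta)b_t+\theta f(\boldsymbol\Omega_{t+1},\mathbf S)-c\theta^2.\tag{17}$$

The choice $\theta=0$ gives $b_{t+1}-b_t\ge E_t(\mathbf S_{t+1})\ge0$, so $b_t$ increases to a limit $b$. For fixed $\theta>0$, (17) then gives $\limsup_t f(\boldsymbol\Omega_t,\mathbf S)\le b+c\theta$.

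Let $(\boldsymbol\Omega^\star,\mathbf S^\star)$ be a limit point. Lower semicontinuity and $\theta\downarrow0$ yield $f(\boldsymbol\Omega^\star,\mathbf S)\le b$. Passing to the limit in (16) yields $f(\mathbf K,\mathbf S^\star)\ge b$ for $\mathbf K\in\mathcal K_+$. Thus (4) holds. ■

## Appendix C: Proof of Lemma 3

*Proof:* The Karush–Kuhn–Tucker conditions for (1), which are necessary because $\mathcal S$ is convex and strictly feasible, provide $\mu\ge0$ and $\mathbf M\succeq\mathbf 0$ with

$$\nabla C(\mathbf S^\circ)+\mathbf M=\mu\mathbf I,\qquad\mathbf M\mathbf S^\circ=\mathbf 0,\qquad\mu\,\mathrm{Tr}(\mathbf S^\circ)=\mu P.$$

Put $\mathbf A=\mathbf H^H\mathbf H+\mathbf M$ and $\mathbf B=\mathbf G^H\mathbf G$. The secrecy rate of the enhanced channel is

$$\tilde C(\mathbf S)=\log|\mathbf I+\mathbf A\mathbf S|-\log|\mathbf I+\mathbf B\mathbf S|.$$

Its gradient is $\mathbf U-\mathbf V$, where $\mathbf U=(\mathbf I+\mathbf A\mathbf S)^{-1}\mathbf A\succeq\mathbf 0$ and $\mathbf V=\mathbf B(\mathbf I+\mathbf S\mathbf B)^{-1}\succeq\mathbf 0$. Therefore

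$$\nabla\tilde C(\mathbf S)=(\mathbf I+\mathbf A\mathbf S)^{-1}(\mathbf A-\mathbf B)(\mathbf I+\mathbf S\mathbf B)^{-1}.\tag{18}$$

Because $\mathbf M\mathbf S^\circ=\mathbf S^\circ\mathbf M=\mathbf 0$, we have $\tilde C(\mathbf S^\circ)=C^\star$ and $\nabla\tilde C(\mathbf S^\circ)=\nabla C(\mathbf S^\circ)+\mathbf M=\mu\mathbf I$.

If $\mu=0$, then (18) gives $\mathbf A=\mathbf B$, so $\tilde C\equiv0=C^\star$.

If $\mu>0$, then (18) shows that $\mathbf A-\mathbf B$ is invertible, and hence so is the Hermitian matrix $\nabla\tilde C(\mathbf S)$ for every $\mathbf S\in\mathcal S$. It is positive definite at $\mathbf S^\circ$, and therefore on all of $\mathcal S$ by continuity. At $\mathbf S=\mathbf 0$ this says $\mathbf A\succ\mathbf B$. Moreover, the second derivative of $\tilde C$ is the negative of (7) with $\mathbf U\succ\mathbf V$, so $\tilde C$ is strictly concave. Thus, for $\mathbf S\ne\mathbf S^\circ$,

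$$\tilde C(\mathbf S)<C^\star+\mu(\mathrm{Tr}(\mathbf S)-P)\le C^\star.$$

It remains to show, in both cases, that $\inf_{\mathbf K\in\mathcal K_+}f(\mathbf K,\mathbf S)\le\tilde C(\mathbf S)$. For $\epsilon>0$, the matrix $\mathbf A_\epsilon=\mathbf A+\epsilon\mathbf I$ strictly dominates both $\mathbf H^H\mathbf H$ and $\mathbf G^H\mathbf G$. Hence both diagonal blocks of $\bar{\mathbf H}\mathbf A_\epsilon^{-1}\bar{\mathbf H}^H$ are $\prec\mathbf I$. Replacing them by identity matrices produces $\mathbf K\in\mathcal K_+$ with $\mathbf K\succ\bar{\mathbf H}\mathbf A_\epsilon^{-1}\bar{\mathbf H}^H$. By Schur complements, $\bar{\mathbf H}^H\mathbf K^{-1}\bar{\mathbf H}\prec\mathbf A_\epsilon$, and so

$$f(\mathbf K,\mathbf S)\le\log|\mathbf I+\mathbf A_\epsilon\mathbf S|-\log|\mathbf I+\mathbf B\mathbf S|.$$

Letting $\epsilon\downarrow0$ completes the proof. ■
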